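# A Rounding Proof of the Generalization Bounds for Streaming Federated Learning with Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming federated learning (SFL), clients train a common model on fresh, temporally dependent data in every round. Kavian et al. (2026a) bounded the expected margin generalization gap of linear and self-attention next-token predictors trained in this way. Their proof linearizes the training dynamics, compresses the result with noisy Gaussian projections, and evaluates a rate-distortion bound. We give a short, elementary proof. We compare the final model with the model obtained by discarding one local update, round their difference to a grid, and count the possible outcomes. One argument covers both architectures, and the only concentration result it quotes is Hoeffding's lemma. It gives explicit constants and needs neither the first-order expansion nor the lower bound on the number of clients that were assumed before.

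## 1 Introduction

Federated learning alternates between local training at the clients and model averaging at a server (McMahan et al., 2017). In its streaming form, every round uses new data. When these data are token sequences, a generalization analysis has to handle two kinds of dependence. The tokens of a sequence are correlated, and each local dataset influences all later rounds.

Kavian et al. (2026a) treat both for Linear Next-Token Prediction (LNTP) and Self-Attention Next-Token Prediction (SANTP). They consider $K$ clients, each using $N$ trajectories of length $T$ over $R$ rounds, with dictionary size $d$, context length $\rho$, norm bound $C$ and margin $\theta$. Their main result bounds the expected margin generalization gap by

$$
\mathcal O\left(\frac1{KR}\sum_{k=1}^K\sum_{r=1}^R\frac{C^s\rho^{\bar s}}{\theta^2}\sqrt{\frac{\tau_{k,\min}\,R\,L_r\log(\rho dNT)}{K^2NT}}\right),\tag{1}
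$$

with $(s,\bar s)=(2,3)$ for LNTP and $(4,2)$ for SANTP. Here $\tau_{k,\min}$ is the mixing parameter of client $k$, and

$$
L_r=\inf_{t\ge q^{R-r}}t^2\log\max\Big(\frac{K\theta}{Ct},2\Big)\ \ge\ q^{2(R-r)}\log2,\tag{2}
$$

where $q$ is the contraction factor of local training. A refined version uses the mixing parameter $\tilde\tau_{k,\min}$ of the history-state process and lowers $\bar s$ by one.

We prove both versions, starting from the observation that the inputs are one-hot. A small change in every entry of the weight matrices therefore moves every logit only slightly, however large the dictionary is. Plain rounding can then take the place of random projection. This has the following consequences.

- *A deterministic compression.* The rounded model approximates the true one on every input. No failure events or differential entropies have to be estimated. The complexity bound comes from the inequality $|j|\le j^2$ for integers $j$.
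- *Fewer assumptions.* We round the effect of a local update on the final model, so there is no need to track the update through Jacobians. Of the three assumptions on training in Kavian et al. (2026a, Assumptions 3–5), only the first is used.
- *Explicit and sharper bounds.* We obtain (1) with numerical constants and with $\log d$ as its logarithmic factor. It follows from bounds that are linear in $1/\theta$ and contain no $\log K$.
- *Self-contained concentration.* A martingale argument of one paragraph handles the temporal dependence. It also gives the loss-less and lossy cross-entropy theorems of the same paper.

## 2 Related Prior Art

The closest work is Kavian et al. (2026a), from which we take the setting and the statements to be proved. Its method continues the rate-distortion analyses of distributed and federated support vector machines by Sefidgaran et al. (2022, 2024). The centralized companion paper (Kavian et al., 2026b) also relies on noisy Gaussian projections. We retain two devices from this line of work: the decomposition of the gap over clients and rounds, and the auxiliary run in which one local model is left out of the average. Following two coupled runs through Lipschitz updates is standard in stability analysis (Hardt et al., 2016).

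The tools that replace the projections are classical. Margin bounds from sup-norm covers go back to Bartlett (1998), and Lei et al. (2019) use such covers to obtain logarithmic dependence on the number of classes. The covering numbers of a Euclidean ball by cubes were determined by Schütt (1984); see Kossaczká and Vybíral (2018) for a survey. Our count of lattice points is the one familiar from Maurey's method, as in Zhang (2002). Arora et al. (2018) discuss compressing the difference between a model and a data-independent reference. Edelman et al. (2022) use the Lipschitz continuity of softmax from $\ell_\infty$ to $\ell_1$ to cover attention layers.

Our concentration lemma is a version, for sums over sliding windows, of an inequality of Paulin (2015). We borrow his blocking and use the martingale method, as do Kontorovich and Ramanan (2008). The change of measure for the cross-entropy bounds is that of Xu and Raginsky (2017).

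Our contribution is the observation that a cover by cubes, centered at the output of the auxiliary run, is all that (1) requires.

## 3 Notation and Problem Setup

### 3.1 Notation

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\sum_{k,r}$ runs over $[K]\times[R]$. For a vector, a matrix or a tuple of matrices, $\|\cdot\|$ is the Euclidean norm of all entries and $\|\cdot\|_\infty$ is the largest absolute entry. We write $e_i$ for the standard basis vectors, $\sigma$ for softmax and $I$ for mutual information. All maps are assumed measurable.

The *oscillation* of a function is its supremum minus its infimum. Hoeffding's lemma (Hoeffding, 1963) states that a random variable $H$ with values in an interval of length $c$ satisfies $\log\mathbb E e^{\lambda(\mathbb EH-H)}\le\lambda^2c^2/8$ for all real $\lambda$.

### 3.2 Data Generation Process

Let $d\ge2$ and $\rho\ge1$. A trajectory of client $k$ is a Markov process $X_1,\dots,X_T$ on $[d]$, of order at most $\rho$, with law $\mu_k$. It need not be stationary or time-homogeneous. For $t\le0$ we use the padding symbol $X_t=\varnothing$. Tokens are encoded by $\mathcal E(i)=e_i$ and $\mathcal E(\varnothing)=0$.

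The *window* at time $t$ is the pair $(x,y)$ with context $x=(x_1,\dots,x_\rho)=(X_{t-1},\dots,X_{t-\rho})$ and target $y=X_t$. A model $w\in\mathcal W$ produces logits $g_w(x)\in\mathbb R^d$ and assigns probability $\sigma(g_w(x))_y$ to the target.

### 3.3 Streaming FL

In round $r$, client $k$ receives a dataset $S_{k,r}$ of $N/R$ independent trajectories with law $\mu_k$. This dataset contains

$$n=NT/R$$

windows. The local and aggregated models are

$$
W_k^{(r)}=\mathcal A_k\big(S_{k,r},\overline W^{(r-1)},V_{k,r}\big)\in\mathcal W,\qquad \overline W^{(r)}=\frac1K\sum_{k=1}^KW_k^{(r)}.
$$

Here $\mathcal W$ is convex and $V_{k,r}$ is the randomness of the algorithm, such as its mini-batch indices. The initial model, the datasets and the variables $V_{k,r}$ are mutually independent. Section 5 uses the following hypothesis, which is Assumption 3 of Kavian et al. (2026a) with $q=q_{e,b}$.

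**Assumption 1.** There is $q>0$, not necessarily below one, such that in every round $r\ge2$,

$$
\|\mathcal A_k(s,w,v)-\mathcal A_k(s,w',v)\|\le q\|w-w'\|\qquad\text{for all }k,s,v\text{ and all }w,w'\in\mathcal W .
$$

### 3.4 Generalization Gap

For a function $f$ of a window, let $\hat{\mathcal L}_{k,r}(f)$ be its average over the $n$ windows of $S_{k,r}$. Let $\mathcal L_k(f)$ be its expected average over the $T$ windows of a fresh trajectory with law $\mu_k$, and put

$$G_{k,r}(f)=\mathcal L_k(f)-\hat{\mathcal L}_{k,r}(f).$$

Write $\mathbf S$ for the collection of all datasets. For the cross-entropy loss $\ell_w(x,y)=-\log\sigma(g_w(x))_y$, the generalization gap is

$$\operatorname{gen}(\mathbf S,w)=\frac1{KR}\sum_{k,r}G_{k,r}(\ell_w).$$

## 4 Bounds on the Generalization Gap

**Definition 1 (Mixing time).** Let $Y_1,\dots,Y_T$ be a finite-state Markov chain. Let $\tau(\delta)$ be the least integer $j\ge1$ such that

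$$
d_{\rm TV}\big(\mathbb P(Y_{i+j}\in\cdot\mid Y_i=y),\ \mathbb P(Y_{i+j}\in\cdot\mid Y_i=y')\big)\le\delta
$$

for all $1\le i\le T-j$ and all values $y,y'$ that $Y_i$ takes with positive probability. The mixing parameter of the chain is

$$\tau_{\min}=\inf_{0\le\delta<1}\tau(\delta)\Big(\frac{2-\delta}{1-\delta}\Big)^2 .$$

The history states $Z_t=(X_t,\dots,X_{t-\rho+1})$ of client $k$ always form a Markov chain, whose parameter is $\tilde\tau_{k,\min}$. The parameter $\tau_{k,\min}$ is that of the tokens, and is defined when they form a Markov chain themselves (see Section 6.3). Every result below holds with either choice

$$
v_k=\rho^2\tau_{k,\min}\qquad\text{or}\qquad v_k=\tilde\tau_{k,\min}.
$$

**Lemma 2.** *If $f$ is a fixed function of a window with oscillation at most one, then for all real $\lambda$,*

$$\log\mathbb E\,e^{\lambda G_{k,r}(f)}\le\frac{\lambda^2v_k}{8n}.$$

The proof is in Appendix A. This lemma is the only result of the present section that is needed for (1).

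### 4.1 Loss-less Generalization Bound

Suppose that all logits are bounded by $B$ in absolute value, and put $\beta=\min\{4B,\,2B+\log d\}$.

**Theorem 3.** *The expected cross-entropy gap satisfies*

$$
\mathbb E\operatorname{gen}(\mathbf S,\overline W^{(R)})\le\frac{\beta}{KR}\sum_{k,r}\sqrt{\frac{v_kR\;I\big(S_{k,r};W_k^{(r)}\mid\overline W^{(r-1)}\big)}{2NT}}.
$$

### 4.2 Lossy Generalization Bound

**Theorem 4.** *For each $(k,r)$, let $U_{k,r}$ be independent of $S_{k,r}$, and let $\hat W_{k,r}$ be a random model with logits bounded by $B$. If*

$$\frac1{KR}\sum_{k,r}\mathbb E\big[G_{k,r}(\ell_{\overline W^{(R)}})-G_{k,r}(\ell_{\hat W_{k,r}})\big]\le\epsilon,$$

*then*

$$
\mathbb E\operatorname{gen}(\mathbf S,\overline W^{(R)})\le\frac{\beta}{KR}\sum_{k,r}\sqrt{\frac{v_kR\;I(S_{k,r};\hat W_{k,r}\mid U_{k,r})}{2NT}}+\epsilon.
$$

Both theorems are proved in Appendix B. For the rate-distortion form, let $U_{k,r}$ consist of $\overline W^{(r-1)}$, the other clients' models in round $r$ and any independent auxiliary randomness, and take the infimum over $\hat W_{k,r}$. Since $\rho\beta\le2B(1+2\rho)+\log d$, the choice $v_k=\rho^2\tau_{k,\min}$ gives the two cross-entropy theorems of Kavian et al. (2026a, Section 4).

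## 5 Generalization Bounds for Next-Token Prediction

### 5.1 Margin-Based Generalization Gap

The margin of a logit map $g$ on a window is

$$\eta_g(x,y)=g(x)_y-\max_{y'\ne y}g(x)_{y'}.$$

It equals the log-ratio between the probability of the target and that of its strongest competitor. For $\theta>0$, the quantity bounded in (1) is the expectation, at $w=\overline W^{(R)}$, of

$$
\operatorname{gen}_\theta(\mathbf S,w)=\frac1{KR}\sum_{k,r}\Big[\mathcal L_k\big(\mathbf 1\{\eta_{g_w}<-\tfrac\theta2\}\big)-\hat{\mathcal L}_{k,r}\big(\mathbf 1\{\eta_{g_w}<\tfrac\theta2\}\big)\Big].\tag{3}
$$

The next theorem applies whenever the logits are stable under entrywise perturbations of suitable coordinates $\Phi(w)$.

**Theorem 5.** *Let Assumption 1 hold, with $0\in\mathcal W$ and $\|w\|\le a$ on $\mathcal W$. Let $\Phi:\mathcal W\to\mathbb R^D$ be $\Lambda$-Lipschitz for the Euclidean norms. Suppose that there are logit maps $\gamma_u$, $u\in\mathbb R^D$, such that*

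$$
\|g_w(x)-\gamma_u(x)\|_\infty\le\|\Phi(w)-u\|_\infty\qquad\text{for all }w,u,x.\tag{4}
$$

*Then*

$$
\mathbb E\operatorname{gen}_\theta(\mathbf S,\overline W^{(R)})\le\frac1{KR}\sum_{k,r}\sqrt{\frac{v_kR\,m_r\log(2D+1)}{2NT}},\qquad m_r=\bigg\lfloor\Big(\frac{4\Lambda a\,q^{R-r}}{K\theta}\Big)^2\bigg\rfloor .
$$

The full proof is in Appendix C.

*Proof sketch.* Discarding $W_k^{(r)}$ leads to a final model that is independent of $S_{k,r}$ and lies within $aq^{R-r}/K$ of the true one. In the coordinates $\Phi$, round the difference toward zero on a grid of step $\theta/4$. Margins move by at most $\theta/2$, which the two thresholds in (3) absorb. At most $(2D+1)^{m_r}$ grid points can occur, and Lemma 2 controls the largest gap among them.

### 5.2 Distributed Linear Next-Token Prediction

The LNTP class consists of the tuples $w=(M_1,\dots,M_\rho)$ of $d\times d$ matrices with $\|w\|\le C$. Its logits are

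$$g_w(x)=\sum_{j=1}^\rho M_j\mathcal E(x_j).$$

**Theorem 6.** *Under Assumption 1, for all $K,R\ge1$, LNTP satisfies*

$$
\mathbb E\operatorname{gen}_\theta(\mathbf S,\overline W^{(R)})\le\frac{4}{KR}\sum_{k,r}\frac{C\rho\,q^{R-r}}{K\theta}\sqrt{\frac{v_kR\log(2\rho d^2+1)}{2NT}}\tag{5}
$$

*and*

$$
\mathbb E\operatorname{gen}_\theta(\mathbf S,\overline W^{(R)})\le\frac{28}{KR}\sum_{k,r}\frac{C^2\rho^2}{\theta^2}\sqrt{\frac{v_kR\,L_r\log d}{K^2NT}}.\tag{6}
$$

The proof, in Appendix D, applies Theorem 5 with $\Phi(w)=\rho w$.

### 5.3 Distributed Self-Attention Next-Token Prediction

Let $C>1$, as in Kavian et al. (2026a, Assumption 2). The SANTP class consists of the triples $w=(M_1,M_2,M_3)$ of $d\times d$ matrices with $\|M_1\|,\|M_2\|\le\sqrt C$ and $\|M_3\|\le C$. With $M_4=M_2^\top M_1$, its logits are

$$
g_w(x)=M_3\sum_{j=1}^\rho\alpha_j(M_4,x)\,\mathcal E(x_j),\qquad
\alpha(M_4,x)=\sigma\bigg(\Big(\frac{\mathcal E(x_j)^\top M_4\,\mathcal E(x_1)}{\sqrt\rho}\Big)_{j=1}^\rho\bigg).\tag{7}
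$$

**Theorem 7.** *Under Assumption 1, for all $K,R\ge1$, SANTP satisfies*

$$
\mathbb E\operatorname{gen}_\theta(\mathbf S,\overline W^{(R)})\le\frac{20}{KR}\sum_{k,r}\frac{C^{5/2}q^{R-r}}{K\theta}\sqrt{\frac{v_kR\log(4d^2+1)}{2NT}}\tag{8}
$$

*and*

$$
\mathbb E\operatorname{gen}_\theta(\mathbf S,\overline W^{(R)})\le\frac{152}{KR}\sum_{k,r}\frac{C^{7/2}}{\theta^2}\sqrt{\frac{v_kR\,L_r\log d}{K^2NT}}.\tag{9}
$$

*The same bounds hold if the trained and averaged parameter is the pair $(M_3,M_4)$, with $\|M_3\|,\|M_4\|\le C$.*

The proof, in Appendix E, applies Theorem 5 with $\Phi(w)=(2M_3,2CM_4)$. We include both parameterizations because Kavian et al. (2026a) state their result for the triple and work with the pair in its proof.

**Remark 8.** With $v_k=\rho^2\tau_{k,\min}$, inequalities (6) and (9) give (1) with $(s,\bar s)=(2,3)$ for LNTP and $(7/2,1)$ for SANTP. With $v_k=\tilde\tau_{k,\min}$, they give the refined version with $(2,2)$ and $(7/2,0)$. The LNTP exponents equal the original ones, and the SANTP exponents are smaller than the original $(4,2)$ and $(4,1)$. Moreover, $\log d$ is at most each of the factors $\log(dNT)$, $\log(\rho dNT)$ and $\log(\rho dNKT)$ in the original statements. All of those statements therefore follow.

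## 6 Application

### 6.1 Effect of the number of clients

With the other parameters fixed, (5) and (8) scale as $1/(K\sqrt N)$. For a single learner holding all $KN$ trajectories they scale as $1/\sqrt{KN}$, so the federated bound is smaller by a factor $\sqrt K$.

If $q\le1$ and $K>4\Lambda a/\theta$, then every $m_r$ vanishes and the expected margin gap is at most zero. In this regime, no single local model can move a margin by $\theta/2$. This conclusion relies on the two different thresholds in (3) and does not imply a small test error.

### 6.2 Effect of communication

The number of rounds enters (5) and (8) through $R^{-1/2}\sum_{j=0}^{R-1}q^j$. This equals $\sqrt R$ when $q=1$, and is at most $1/((1-q)\sqrt R)$ when $q<1$. Under a fixed data budget, $q$ generally depends on $R$, because shorter rounds contain fewer local steps.

### 6.3 Effect of memory

Definition 1, like the corresponding definition in Kavian et al. (2026a), concerns Markov chains. For data of higher order it should be applied to the history states. Applying its formula to the tokens would make (1) false.

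To see this, take $K=R=N=1$, $d=\rho=2$, $\theta=1$ and $C=\sqrt2$. Let $X_1,X_2$ be independent and uniform, and let $X_t=X_{t-2}$ for $t\ge3$. Consecutive tokens are independent, so the formula would return $\tau_{\min}=4$ for every $T$.

Let the linear learner output $M_2=0$, with $M_1$ the identity if its training trajectory is constant and the swap matrix otherwise. At all times $t\ge2$, the margin is $1$ on the training trajectory. With probability $1/2$ it is $-1$ at all these times on a fresh trajectory. The gap is thus $(T-3)/(2T)$, which tends to $1/2$, whereas (1) would tend to zero.

# Appendices

The proofs follow the order of the statements. Appendices A, C, D and E form the complete proof of (1). Appendix B is used only for the cross-entropy bounds.

## Appendix A. Proof of Lemma 2

Take $(Y,h)=(X,\rho)$ for the first choice of $v_k$ and $(Y,h)=(Z,1)$ for the second. In both cases $Y$ is a Markov chain and $v_k=h^2\tau_{\min}(Y)$. The value $f_t$ of $f$ on the window at time $t$ is a function of $Y_{\max(t-h,1)},\dots,Y_t$. Put $F=\sum_{t=1}^Tf_t$.

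Fix $\delta\in[0,1)$, and write $\tau=\tau(\delta)$ and $\kappa=\frac{2-\delta}{1-\delta}$. Cut $[T]$ into consecutive blocks of length $\tau$, the last possibly shorter. Let $b_j$ be the length of block $j$, and let $H_j$ be the conditional expectation of $F$ given $Y$ on the first $j$ blocks.

We claim that, with $Y$ fixed on the first $j-1$ blocks, $H_j$ has oscillation at most $h\kappa b_j$. Let $s$ be the last index of block $j$. The terms of $F$ contribute to the oscillation as follows.

- Terms before block $j$ are constant, and terms inside it contribute at most $b_j$. This proves the claim for the last block.
- Terms with $s<t<s+h$ contribute at most $h-1$.
- A term with $t=s+h+i$, $i\ge0$, contributes at most $\delta^{\lfloor i/\tau\rfloor}$, where $0^0=1$. Indeed, by the Markov property its conditional expectation is $\mathbb E[\varphi(Y_{s+i})\mid Y_s]$, where $\varphi(Y_{s+i})=\mathbb E[f_t\mid Y_{s+i}]$ has oscillation at most one. Conditioning a function of the state on an earlier state never increases its oscillation. By Definition 1, going back $\tau$ steps multiplies the oscillation by at most $\delta$.

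For any block but the last we have $b_j=\tau$, and the total is at most

$$\tau+(h-1)+\frac{\tau}{1-\delta}=\kappa\tau+h-1\le h\kappa\tau.$$

This proves the claim.

Now apply Hoeffding's lemma conditionally to each increment of the martingale $(H_j)$. Since $\sum_jb_j^2\le\tau T$,

$$\log\mathbb E\,e^{\lambda(\mathbb EF-F)}\le\frac{\lambda^2h^2\kappa^2\tau T}{8}.$$

The infimum of the right side over $\delta$ is $\lambda^2v_kT/8$. Finally, $nG_{k,r}(f)$ is a sum of $n/T$ independent copies of $\mathbb EF-F$, so

$$\log\mathbb E\,e^{\lambda G_{k,r}(f)}\le\frac nT\cdot\frac{(\lambda/n)^2v_kT}{8}=\frac{\lambda^2v_k}{8n}.\qquad\blacksquare$$

## Appendix B. Proofs of Theorems 3 and 4

The loss $\ell_w(x,y)=\log\sum_{i}e^{g_w(x)_i-g_w(x)_y}$ lies between $\max\{0,\log d-2B\}$ and $\log d+2B$. Its oscillation is therefore at most $\beta$.

The Donsker–Varadhan inequality states that $\mathbb E_P\phi\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^\phi$ for bounded $\phi$. Let $P$ be the joint law of $(S_{k,r},\hat W_{k,r})$ and $Q$ the product of its marginals. By Lemma 2, for every $\lambda>0$,

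$$
\mathbb E\,G_{k,r}(\ell_{\hat W_{k,r}})\le\frac{I(S_{k,r};\hat W_{k,r})}{\lambda}+\frac{\lambda\beta^2v_k}{8n}.
$$

Since $U_{k,r}$ is independent of $S_{k,r}$, the chain rule gives $I(S_{k,r};\hat W_{k,r})\le I(S_{k,r};\hat W_{k,r}\mid U_{k,r})$. Optimizing $\lambda$ and averaging over $(k,r)$ proves Theorem 4.

For Theorem 3, take $\hat W_{k,r}=\overline W^{(R)}$, $U_{k,r}=\overline W^{(r-1)}$ and $\epsilon=0$. Given $\overline W^{(r-1)}$, the final model depends on $S_{k,r}$ only through $W_k^{(r)}$. The data processing inequality finishes the proof. $\blacksquare$

## Appendix C. Proof of Theorem 5

Fix $(k,r)$ and write $W=\overline W^{(R)}$. We bound the expectation of the $(k,r)$ term of (3).

**Step 1: discard one update.** Run the algorithm again with the same data and randomness, but replace $W_k^{(r)}$ by $0$ in the average of round $r$. This average stays in $\mathcal W$ by convexity. The resulting final model $W^*$ does not use $S_{k,r}$, and hence is independent of it.

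After round $r$ the two aggregated models are at distance at most $a/K$. By Assumption 1 and the triangle inequality, each later round multiplies this distance by at most $q$. Therefore

$$\|\Phi(W)-\Phi(W^*)\|\le\frac{\Lambda a\,q^{R-r}}{K}.\tag{10}$$

**Step 2: round and count.** Let $\xi\in\mathbb Z^D$ be obtained by rounding each entry of $\frac4\theta\big(\Phi(W)-\Phi(W^*)\big)$ toward zero. Rounding in this direction does not increase the norm, and $\|\xi\|^2$ is an integer. So (10) gives

$$\|\xi\|_1\le\|\xi\|^2\le m_r .$$

Thus $\xi$ belongs to $\Xi=\{z\in\mathbb Z^D:\|z\|_1\le m_r\}$. Every element of $\Xi$ is a sum of $m_r$ vectors from $\{0,\pm e_1,\dots,\pm e_D\}$, so

$$|\Xi|\le(2D+1)^{m_r}.$$

**Step 3: compare margins.** For $z\in\Xi$, put

$$u(z)=\Phi(W^*)+\frac\theta4z,\qquad f_z=\mathbf 1\{\eta_{\gamma_{u(z)}}<0\}.$$

We have $\|\Phi(W)-u(\xi)\|_\infty\le\theta/4$. By (4), the logits of $g_W$ and $\gamma_{u(\xi)}$ differ by at most $\theta/4$, so their margins differ by at most $\theta/2$. On every window, then,

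$$\mathbf 1\{\eta_{g_W}<-\tfrac\theta2\}\ \le\ f_\xi\ \le\ \mathbf 1\{\eta_{g_W}<\tfrac\theta2\}.$$

Hence the $(k,r)$ term of (3) is at most $G_{k,r}(f_\xi)\le\max_{z\in\Xi}G_{k,r}(f_z)$.

**Step 4: bound the maximum.** The functions $f_z$, $z\in\Xi$, are determined by $W^*$, which is independent of $S_{k,r}$. Lemma 2 therefore applies to each of them conditionally on $W^*$. By Jensen's inequality, for every $\lambda>0$,

$$
\mathbb E\max_{z\in\Xi}G_{k,r}(f_z)\le\frac1\lambda\log\sum_{z\in\Xi}\mathbb E\,e^{\lambda G_{k,r}(f_z)}\le\frac{m_r\log(2D+1)}\lambda+\frac{\lambda v_k}{8n}.
$$

The infimum over $\lambda$ is $\sqrt{v_km_r\log(2D+1)/(2n)}$. Substituting $n=NT/R$ and averaging over $(k,r)$ proves the theorem. $\blacksquare$

## Appendix D. Proof of Theorem 6

The parameter set is the ball of radius $a=C$ in dimension $D=\rho d^2$. Each logit is a sum of at most $\rho$ entries of the parameter, so $\|g_w(x)-g_{w'}(x)\|_\infty\le\rho\|w-w'\|_\infty$ for all $w,w'\in\mathbb R^D$. Thus (4) holds with $\Phi(w)=\rho w$ and $\gamma_u=g_{u/\rho}$, and $\Lambda=\rho$. Theorem 5 gives (5).

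By Cauchy–Schwarz, all logits are at most $C\sqrt\rho$ in absolute value. If $\theta>4C\sqrt\rho$, no margin is below $-\theta/2$. Then (3) is nonpositive and (6) holds.

Otherwise, multiply the right side of (5) by $4C\sqrt\rho/\theta\ge1$. Use (2) and

$$\log(2\rho d^2+1)\le\rho\log(2d^2+1)\le4\rho\log d .$$

This gives (6) with the constant $16\sqrt{2/\log2}<28$. $\blacksquare$

## Appendix E. Proof of Theorem 7

At a point where softmax has value $p$, its derivative in a direction $\zeta$ has entries $p_j(\zeta_j-\langle p,\zeta\rangle)$. Their absolute values sum to at most the standard deviation of $\zeta$ under $p$, which is at most $\|\zeta\|_\infty$. Integrating along a segment gives

$$\|\sigma(s)-\sigma(s')\|_1\le\|s-s'\|_\infty.\tag{11}$$

Put $\Phi(w)=(2M_3,2CM_4)$, so that $D=2d^2$. For arbitrary $u=(2M_3',2CM_4')$, let $\gamma_u$ be given by (7) with $(M_3',M_4')$ in place of $(M_3,M_4)$. Each attention score in (7) is zero or an entry of $M_4/\sqrt\rho$, and the attention weights sum to one. Hence, by (11),

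$$
\begin{aligned}
\|g_w(x)-\gamma_u(x)\|_\infty
&\le\|M_3\|_\infty\,\|\alpha(M_4,x)-\alpha(M_4',x)\|_1+\|M_3-M_3'\|_\infty\\
&\le C\|M_4-M_4'\|_\infty+\|M_3-M_3'\|_\infty\\
&\le\|\Phi(w)-u\|_\infty .
\end{aligned}
$$

This is (4).

In both parameterizations, $\mathcal W$ is a product of centered balls. For the pair $(M_3,M_4)$ we may take $a=\sqrt2\,C$ and $\Lambda=2C$. For the triple we may take $a=\sqrt3\,C$. Writing $\Delta$ for the difference between two models, we have $\|\Delta M_4\|\le\sqrt C\,(\|\Delta M_1\|+\|\Delta M_2\|)$, and so

$$
\|\Delta\Phi\|^2\le4\|\Delta M_3\|^2+8C^3\big(\|\Delta M_1\|^2+\|\Delta M_2\|^2\big)\le8C^3\|\Delta w\|^2 .
$$

Thus $\Lambda=\sqrt8\,C^{3/2}$ works for the triple. In both cases $\Lambda a\le5C^{5/2}$, and Theorem 5 gives (8).

All logits are at most $C$ in absolute value. If $\theta>4C$, then (3) is nonpositive and (9) holds. Otherwise, multiply the right side of (8) by $4C/\theta\ge1$, and use (2) and $\log(4d^2+1)\le5\log d$. This gives (9) with the constant $80\sqrt{5/(2\log2)}<152$. $\blacksquare$
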